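\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\rise}[2]{#1^{\overline{#2}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\title{Recovery of Missing Hub Degrees\\ in Linear Preferential Attachment}
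\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the sum of the $j$ largest degrees of a
linear preferential attachment graph with $n$ vertices can be recovered
from the next $k$ degrees, without labels or edges. Vertices arrive with
$m$ edges, the attachment weight is $d+\delta$, and
$\alpha=m/(2m+\delta)$. In an independent sample with the same tail, the
error has the order $n^\alpha$ of the missing values, however large $k$
is. In the graph, the optimal error has order $n^\alpha k^{1/2-\alpha}$
for $\delta<0$, $\sqrt{n/\log k}$ for $\delta=0$, and $n^\alpha$ for
$\delta>0$. These orders hold for every $k\to\infty$ below an explicit
linear threshold, above which recovery is exact. In particular, the
limiting maximum degree is a function of the other limiting degrees if and
only if $\delta\le0$. In the Barab\'asi--Albert case $\delta=0$, the
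conditional law of the missing sum is asymptotically normal with variance
$4m(m+1)\psi'(m+1)\,n/\log k$, where $\psi'$ is the trigamma function. In
the range of $k$ covered by the central limit theorem for the Hill
estimator, explicit statistics built from that estimator attain the
optimal order for $\delta<0$ and the optimal variance for $\delta=0$.
Their formulas involve none of $n$, $m$, $\delta$ and $j$.
\end{abstract}

\section{Introduction}
The largest degrees of a preferential attachment graph (Barab\'asi and
Albert, 1999) remain random after normalization. With $m$ edges per
vertex and weight $d+\delta$, they grow like $n^\alpha$, where
$\alpha=m/(2m+\delta)$. Suppose that a few of them are absent from a list
of the upper degrees. We ask whether the rest of the list reveals how much
is missing. For an independent Pareto sample it does not. Given the lower
order statistics, the missing values are the largest observed value
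multiplied by fresh Pareto variables.

Wang (2026) proved that the Hill (1975) estimator based on the largest
degrees is asymptotically normal, strengthening the consistency result of
Wang and Resnick (2019). Its variance is smaller than for independent
observations, because of unequal birth times and competition for edges.
Our question comes from asking how far this reduction can go. After a
Mellin transform, Wang's covariance functional becomes a multiplier,
which has a zero exactly when $\delta=0$ (Appendix~\ref{sec:mellin}). At
that frequency the two reductions remove the entire variance. Wang's
limit theorem treats one test function at one scale, whereas exploiting
the zero requires a growing number of scales.

Zou, Davis and Samorodnitsky (2020) studied missing extremes, motivated by
the degrees of a social network. They estimate the tail index and the
number of missing values under a model of independent observations. Joint
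limits of the largest preferential attachment degrees were obtained by
M\'ori (2005), Pek\"oz, R\"ollin and Ross (2017) and S\'enizergues (2021).
These limits are described in order of birth. Conditioning on the ordered
values requires a sum over all assignments of degrees to birth times.

Ghosh and Peres (2017) call a statistic of the points of a point process
in a region rigid if the points outside determine it. They prove rigidity
using linear statistics of small variance, and our upper bounds follow
that idea. Its connection with zeros of a spectral density is developed by
Bufetov, Dabrowski and Qiu (2018) and Lachi\`eze-Rey (2024). Peres and Sly
(2014) found a transition between rigidity and tolerance for perturbed
lattices. We know of no earlier result of this kind for the ordered
degrees of a preferential attachment graph.

Theorem~\ref{thm:rate} gives the optimal order of the recovery error for
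all $m\ge1$ and $\delta>-m$. At the transition $\delta=0$,
Theorem~\ref{thm:critical} identifies the conditional law of the missing
sum, and hence the optimal constant. Theorem~\ref{thm:hill} gives normal
limits for two estimators that use only the observed degrees.
Corollary~\ref{cor:rigid} shows that the missing sum is rigid in the limit
exactly when $\delta\le0$.

The proofs reveal the final degrees from the youngest vertex to the
oldest. For the lower bounds, we transfer edges from unobserved vertices
to the largest hub and bound the change in law. To obtain the constant at
$\delta=0$, we also exchange the degrees of pairs of vertices. This leaves
the ordered degrees unchanged and measures the information that is lost
with the labels.

The results are in Section~\ref{sec:model}, their proofs in
Section~\ref{sec:proofs}, and comments on their scope in
Section~\ref{sec:discussion}. Appendix~\ref{sec:tools} states the results
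we use from Wang (2026) and proves two auxiliary bounds.
Appendix~\ref{sec:mellin} computes variances.

\section{Model and results}\label{sec:model}
\subsection{Sequential attachment with missing hubs}
Let $m\ge1$ be an integer and $\delta>-m$. The graph starts with vertices
$1$ and $2$ and $m$ edges between them. Each vertex $t\ge3$ then adds $m$
edges, one at a time. Its $i$th edge ends at a given vertex $v<t$ of
current degree $d$ with probability
\[
 (d+\delta)/W_{t,i},\qquad W_{t,i}=(2m+\delta)(t-1)-2m+i-1 .
\]
This is the model of Wang (2026), whose notation we keep:
\[
 p=2+\delta/m,\qquad \alpha=1/p,\qquad r=m+\delta,\qquad
 \beta^p=\Gamma(r+p)/\Gamma(r).
\]
Let $D_v$ be the degree of $v$ at time $n$, with ordered values
$D_{(1)}\ge\dots\ge D_{(n)}$. Fix $j\ge1$ and let $k=k_n<n-j$ be
deterministic. The missing sum and the observations are
\[
 M=D_{(1)}+\dots+D_{(j)},\qquad Y=(Y_1,\dots,Y_{k+1}),\quad Y_i=D_{(j+i)}.
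\]
An estimator $\widehat M$ is any function of $Y$, which may also depend on
$n,m,\delta$ and $j$. Our basic assumption is
\begin{equation}\label{eq:k}
 k\to\infty,\qquad \limsup_n\frac kn<\frac r{r+p}.
\end{equation}
The constant $r/(r+p)$ is the limiting proportion of degrees larger
than $m$.

\subsection{The recovery theorems}
Define
\[
 \rho_n=n^\alpha\Big(\sum_{v\le k}v^{2\alpha-2}\Big)^{-1/2}\asymp
 \begin{cases}
 n^\alpha k^{1/2-\alpha},&\delta<0,\\
 \sqrt{n/\log k},&\delta=0,\\
 n^\alpha,&\delta>0.
 \end{cases}
\]

\begin{theorem}\label{thm:rate}
Under \eqref{eq:k}, there are estimators with $\widehat M-M=O_p(\rho_n)$,
and
\begin{equation}\label{eq:lower}
 \lim_{\eta\downarrow0}\limsup_{n\to\infty}\ \sup_{\widehat M}\
 \PP(|\widehat M-M|\le\eta\rho_n)=0 .
\end{equation}
If $\liminf k/n>r/(r+p)$, there are estimators with
$\PP(\widehat M=M)\to1$.
\end{theorem}

Since $M$ has order $n^\alpha$, any diverging number of degrees gives a
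vanishing relative error when $\delta\le0$. When $\delta>0$, even a
positive fraction of all degrees is insufficient as long as
\eqref{eq:k} holds. At $\delta=0$ we can describe the remaining
uncertainty exactly. Let $\psi=\Gamma'/\Gamma$, let $\Phi$ be the standard
normal distribution function, and put
\[
 \sigma_m^2=4m(m+1)\psi'(m+1)=4m(m+1)\sum_{i>m}i^{-2}.
\]

\begin{theorem}\label{thm:critical}
Let $\delta=0$ and assume \eqref{eq:k}. The estimator $M^*$ defined in
\eqref{eq:Mstar} satisfies
\[
 \sup_{x\in\R}\Big|\PP\Big(M-M^*\le x\sqrt{n/\log k}\ \Big|\ Y\Big)
 -\Phi(x/\sigma_m)\Big|\convp0 .
\]
Consequently, for every $x>0$,
$\sup_{\widehat M}\PP(|\widehat M-M|\le x\sqrt{n/\log k})
\to2\Phi(x/\sigma_m)-1$.
\end{theorem}

The Hill estimator of the observed list,
$\widehat\alpha=k^{-1}\sum_{i\le k}\log(Y_i/Y_{k+1})$, can replace
knowledge of the parameters. When $0<\widehat\alpha<1$, set
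\[
 \widehat M_1=\frac{kY_{k+1}}{1-\widehat\alpha}-\sum_{i\le k}Y_i,\qquad
 \widehat M_2=\frac1{\widehat\alpha\log k}
 \bigg\{\frac{\widehat\alpha\,kY_{k+1}}{(1-\widehat\alpha)^2}
 -\sum_{i\le k}Y_i\log\frac{Y_i}{Y_{k+1}}\bigg\},
\]
and otherwise set both to zero. Write $I_x(a,b)$ for the
$\mathrm{Beta}(a,b)$ distribution function.

\begin{theorem}\label{thm:hill}
Suppose that
\begin{equation}\label{eq:hill-rate}
 k\to\infty,\qquad \sqrt k\,(k/n)^\alpha\to0 .
\end{equation}
Then $\widehat\alpha\convp\alpha$. If $\delta<0$, then
\[
 \frac{\widehat M_1-M}{\sqrt k\,Y_{k+1}}\Rightarrow N(0,\Sigma_{m,\delta}),
 \qquad
 \Sigma_{m,\delta}=\frac{p\{1-2I_{1/2}(r+1,r+p-1)\}}{(2-p)(p-1)^4}>0,
\]
and $\sqrt k\,Y_{k+1}/(n^\alpha k^{1/2-\alpha})\convp\beta$. If
$\delta=0$, then
$(\widehat M_2-M)/\sqrt{n/\log k}\Rightarrow N(0,\sigma_m^2)$.
\end{theorem}

Condition \eqref{eq:hill-rate} is the one in Wang's central limit theorem.
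For the last result, let $\zeta_v=\lim_nn^{-\alpha}D_v$, with ordered
values $\zeta_{(1)}\ge\zeta_{(2)}\ge\cdots$. Lemma~\ref{lem:cuts} recalls
why $n^{-\alpha}D_{(i)}\convp\zeta_{(i)}>0$.

\begin{corollary}\label{cor:rigid}
If $\delta\le0$, then $\zeta_{(1)}+\dots+\zeta_{(j)}$ almost surely equals
a measurable function of $(\zeta_{(i)})_{i>j}$. If $\delta>0$, it equals
any given such function with probability zero.
\end{corollary}

\begin{proof}
Let $\delta\le0$ and use the appropriate estimator from
Theorem~\ref{thm:hill}. That theorem covers all sufficiently slowly
diverging $k_n$, so for every $\epsilon>0$,
\[
 \lim_{k\to\infty}\limsup_{n\to\infty}
 \PP(|\widehat\alpha-\alpha|+n^{-\alpha}|\widehat M-M|>\epsilon)=0.
\]
For fixed $k$, $\widehat\alpha$ is continuous and scale invariant in $Y$,
and $\widehat M$ is homogeneous of degree one and continuous where
$0<\widehat\alpha<1$. Hence
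$\widehat M(\zeta_{(j+1)},\dots,\zeta_{(j+k+1)})\convp\sum_{i\le j}\zeta_{(i)}$
as $k\to\infty$.

Let $\delta>0$ and suppose that equality has probability $c>0$.
Approximate the function in probability by a continuous function of
finitely many coordinates. For each $\eta>0$ this gives estimators with
$\liminf_n\PP(|\widehat M-M|\le\eta n^\alpha)\ge c/2$, contrary to
\eqref{eq:lower}.
\end{proof}

\section{Proofs of the recovery theorems}\label{sec:proofs}
Assume \eqref{eq:k} unless stated otherwise, and put
$\ell=\lfloor k/4\rfloor$. Positive constants $c,C$ do not depend on $n$
or on vertex labels, and $n$ is taken sufficiently large. We write
$\rise xq=\Gamma(x+q)/\Gamma(x)$, and $O_{L^q}(1)$ denotes a sequence
bounded in $L^q$. The quoted results (Q1)--(Q4) are listed in
Appendix~\ref{sec:tools}.

\subsection{Degrees in reverse order of birth}
Let $X_v=D_v-m$ and $\cG_v=\sigma(X_u:u>v)$. For $v\ge2$, the number of
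edges from $\{v+1,\dots,n\}$ to $\{1,\dots,v\}$ is
\[
 N_v=\sum_{u\le v}X_u-m(v-2)=m(n-v)-\sum_{u>v}X_u .
\]
It is $\cG_v$-measurable, and $N_{v-1}=N_v-X_v+m$ for $v\ge3$. Put
$s_v=m(pv-2)$, $b_v=s_v-r$ and
\begin{equation}\label{eq:kernel}
 P_v(x\mid N)=\binom Nx\frac{\rise rx\,\rise{b_v}{N-x}}{\rise{s_v}N}
 =\frac{\rise rx}{x!}\,\frac{\rise{b_v}r}{\rise{(b_v+N)}r}
 \prod_{i=0}^{x-1}\frac{N-i}{N+b_v-1-i}.
\end{equation}
This is the law of $\Bin(N,B_v)$ with $B_v\sim\mathrm{Beta}(r,b_v)$. The
next lemma is a form of the P\'olya urn representation of Berger, Borgs,
Chayes and Saberi (2014); see also Pek\"oz, R\"ollin and Ross (2017).

\begin{lemma}\label{lem:chain}
For $2\le v\le n$, the law of $X_v$ given $\cG_v$ is $P_v(\cdot\mid N_v)$.
For $2\le V\le n$, the law of $(X_1,\dots,X_V)$ given $\cG_V$ is
$Q_V(\cdot\mid N_V)$, where
\begin{equation}\label{eq:joint}
 Q_V(x\mid N)=c_V\frac{N!}{\Gamma(N+s_V)}
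 \prod_{v=1}^V\frac{\rise r{x_v}}{x_v!}
 \prod_{v=2}^{V-1}\frac{N_v(x)!}{(N_v(x)-m)!}
\end{equation}
on the nonnegative integer vectors with $N_V(x)=N$ and $N_v(x)\ge m$ for
$2\le v<V$. The constant $c_V$ does not depend on $N$.
\end{lemma}

\begin{proof}
We have $b_2=r$ and $b_v+N_v-x_v=s_{v-1}+N_{v-1}$ for $v\ge3$. Thus
$\prod_{v=2}^VP_v(x_v\mid N_v)$ telescopes to \eqref{eq:joint}. Each
attachment history with $X=x$ has probability
$\prod_v\rise r{x_v}/\prod_{t,i}W_{t,i}$. Choosing the edges received by
$n,n-1,\dots,2$ in turn shows that there are
$\prod_{v=2}^n\binom{N_v}{x_v}$ such histories. The law of $X$ is
therefore proportional, and hence equal, to $Q_n(\cdot\mid0)$. Its
factorization into the kernels $P_v$ gives both assertions.
\end{proof}

Write $\bar N_v=\E N_v$, $\widetilde N_v=N_v-\bar N_v$ and
$\xi_v=X_v-rN_v/s_v$. The $\xi_v$ are martingale differences as $v$
decreases, and
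\begin{equation}\label{eq:recursion}
 \widetilde N_{v-1}=(1-r/s_v)\widetilde N_v-\xi_v,\qquad v\ge3 .
\end{equation}
Let $\cA_V=\{|\widetilde N_v|\le\bar N_v/2\text{ for all }V\le v\le n/2\}$,
and let $v^*$ be the smallest label of maximal degree.

\begin{lemma}\label{lem:cuts}
For $2\le v\le n/2$,
\[
 \bar N_v\asymp n^\alpha v^{1-\alpha},\qquad
 \bar N_v=mp\,n^\alpha v^{1-\alpha}\{1+O(v^{-1}+(v/n)^\alpha)\},\qquad
 \Var N_v\le C\bar N_v^2/v .
\]
Moreover, $\PP(\cA_V^c)\le C/V$, the label $v^*$ is tight, and
$n^{-\alpha}D_{(i)}\convp\zeta_{(i)}>0$ for each fixed $i$.
\end{lemma}

\begin{proof}
The total weight of the first $v$ vertices is $s_v$ at time $v$ and
$N_v+s_v$ at time $n$. At each edge it increases by one with probability
equal to its value divided by $W_{t,i}$. With $R_q=R_q(v,n)$ from (Q1),
this gives $\E\rise{(N_v+s_v)}q=\rise{s_v}qR_q$. Hence
$\bar N_v=s_v(R_1-1)$, and $R_2\le R_1^2$ gives $\Var N_v\le s_vR_1^2$.
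Since $R_1\ge1+c$ for $v\le n/2$, the displayed bounds follow from (Q1).

By \eqref{eq:recursion}, $\widetilde N_v/\prod_{v<u\le n}(1-r/s_u)$ is a
martingale as $v$ decreases. The products vary by a bounded factor for
$v\in[q,2q]$. Doob's inequality bounds the probability that
$|\widetilde N_v|>\bar N_v/2$ for some $v\le n/2$ in this range by $C/q$.
Summing over $q=V,2V,4V,\dots$ bounds $\PP(\cA_V^c)$.

The limit $\zeta_v$ exists because $(D_v+\delta)/R_1(v\vee2,n)$ is a
positive martingale in $n$. For $V>v$, given $N_V=N\to\infty$, the ratio
$X_v/N$ converges in law to a product of independent beta variables. Thus
$\PP(\zeta_v=0)\le C/V$ for all $V$. Finally, (Q1) with $q=2p$ gives
$\PP(\max_{v>V}D_v>\epsilon n^\alpha)\le C\epsilon^{-2p}/V$, which implies
the remaining claims.
\end{proof}

\subsection{Transferring edges to the largest hub}
By (Q2) and Lemma~\ref{lem:variance}, the number of degrees at least $d$
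has mean $n\sum_{i\ge d}\pi_i+O(1)$ and variance at most $C$ times its
mean. Here $\sum_{i\ge d}\pi_i\asymp d^{-p}$ and
$\sum_{i>m}\pi_i=r/(r+p)$. We can therefore fix a large $C_0$ and a small
$c_0$ such that, with
\[
 a^*=C_0(n/k)^\alpha,\qquad h=\max\{1,\lfloor c_0(n/k)^\alpha\rfloor\},
\]
we have
\begin{equation}\label{eq:threshold}
 \PP(m+3h-2\le Y_{k+1}\le a^*)\to1 .
\end{equation}
When $h=1$, the lower bound uses the second part of \eqref{eq:k}. The
definition of $\rho_n$ gives $\rho_n/h\to\infty$ and $\rho_n\le Ch\sqrt k$.

Let $t\le\rho_n$ be a positive multiple of $h$. For a vector $x$, obtain
$x^+$ by adding $t$ to its first maximal coordinate. With
$x=(X_1,\dots,X_V)$, define
\[
 L_V=Q_V(x^+\mid N_V+t)\big/Q_V(x\mid N_V).
\]
The last product in \eqref{eq:joint} cannot decrease under this change.
The factors $N!/\Gamma(N+s_V)$ and $\prod_v\rise r{x_v}/x_v!$ are
multiplied by at least $e^{-ts_V/N_V}$ and $e^{-t/\max x}$, respectively.
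Since $\max x\ge N_V/V$,
\begin{equation}\label{eq:LV}
 \log L_V\ge-CVt/N_V .
\end{equation}

\begin{lemma}\label{lem:shift}
Uniformly over such $t$, over $5\le V\le\ell$ and over functions
$0\le F\le1$,
\[
 \E F(Y,M)\ge\E[L_VF(Y,M+t);\,v^*\le V]-C\Delta_V-o(1),
\]
where $\Delta_V=t\big(\sum_{V<v\le2\ell}\bar N_v^{-2}\big)^{1/2}+h/t+1/V$.
\end{lemma}

\begin{proof}
Let $\check X_v=X_v\vee(3h-2)$ and $\mathcal O=(\check X_v)_{v>V}$. We
first prove
\begin{equation}\label{eq:tv}
 d_{\rm TV}\big((N_V+t,\mathcal O),(N_V,\mathcal O)\big)\le C\Delta_V .
\end{equation}
Suppose that $\ell<v\le2\ell$ and $|N-\bar N_v|\le\bar N_v/2$. Then
$b_v\asymp k$ and $N\asymp hk$. For $h-1\le x\le3h-2$, the three factors
on the right of \eqref{eq:kernel} have orders $h^{r-1}$, $h^{-r}$ and $1$,
so
\begin{equation}\label{eq:flat}
 P_v(x\mid N)\asymp1/h .
\end{equation}
In particular, $I=\{2h-1,\dots,3h-2\}$ has probability at least some
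$c_1>0$. Put $\gamma=2t/(c_1h\ell)=O(k^{-1/2})$.

We construct $(X_v')_{v>V}$ in decreasing order of $v$, writing
$N_v'=m(n-v)-\sum_{u>v}X_u'$. Set $X_v'=X_v$ for $v>2\ell$. Call a step
$v\le2\ell$ regular if $|\widetilde N_u|\le\bar N_u/2$ for all
$v\le u\le2\ell$. At a regular step with $v>\ell$, $N_v'-N_v<t$ and
$X_v\in I$, set $X_v'=X_v-h$ with probability $\gamma$, using an
independent coin. In all other cases at a regular step, set $X_v'=X_v$. At
a step that is not regular, draw $X_v'$ from $P_v(\cdot\mid N_v')$.

On $\cA_V$ every step is regular, and $X'$ has the same censored values as
$X$. Until $t/h$ reductions have occurred, each regular step $v>\ell$
produces one with conditional probability at least $c_1\gamma$. Also
$\PP\{\Bin(\ell,c_1\gamma)<t/h\}\le Ch/t$. With $\mathcal O'$ defined from
$X'$, it follows that
\[
 \PP\{(N_V',\mathcal O')\ne(N_V+t,\mathcal O)\}\le C(h/t+1/V).
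\]

It remains to compare the laws of $X'$ and $X$. Let $H$ be the Hellinger
distance, with $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Condition on both
sequences at labels larger than a regular step $v$. By \eqref{eq:flat},
the law of $X_v'$ has density $1+O(\gamma\one\{v>\ell\})$ with respect to
$P_v(\cdot\mid N_v)$. By Lemma~\ref{lem:hellinger}, its squared distance
from $P_v(\cdot\mid N_v')$ is thus at most
\[
 C\gamma^2\one\{v>\ell\}+Ct^2/\bar N_v^2 .
\]
At other steps this distance is zero. Convexity of $H^2$ preserves the
bound when we condition only on $(X_u')_{u>v}$. Summing out one coordinate
at a time in $\sum\sqrt{PQ}$ shows that $H^2$ between the joint laws is at
most the sum of these deterministic bounds. Since
$\ell\gamma^2\asymp t^2\sum_{\ell<v\le2\ell}\bar N_v^{-2}$ and
$d_{\rm TV}\le\sqrt2H$, this proves \eqref{eq:tv}.

Let $\bar F(N,\mathcal O)$ be the mean of $F$ when the first $V$
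coordinates have law $Q_V(\cdot\mid N)$ and the arguments of $F$ are
computed from the censored degrees $m+\check X_v$. On the event in
\eqref{eq:threshold}, censoring changes neither $Y$ nor $M$. Therefore
\[
 \E F(Y,M)\ge\E\bar F(N_V+t,\mathcal O)-C\Delta_V-o(1).
\]
In the sum defining $\bar F(N_V+t,\mathcal O)$, keep only the vectors
$x^+$ with $Q_V(x\mid N_V)>0$. The map $x\mapsto x^+$ is injective. When
$v^*\le V$ and the event in \eqref{eq:threshold} occurs, it changes
$(Y,M)$ to $(Y,M+t)$. Discarding the other, nonnegative, terms gives the
result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix integers $V\ge5$ and $q\ge1$, and let $0<\eta<1/(4q)$. Choose a
multiple $t_0\sim3\eta\rho_n$ of $h$. The events
$\{|M-it_0-\widehat M|\le\eta\rho_n\}$, $1\le i\le q$, are disjoint. Apply
Lemma~\ref{lem:shift} to the indicator of the $i$th event, with $t=it_0$.
We have $\Delta_V\le Cq\eta+1/V+o(1)$. Since $\rho_n\le n^\alpha$,
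\eqref{eq:LV} gives $L_V\ge1-CVq\eta$ on $\cA_V$. Averaging over $i$
yields, uniformly in $\widehat M$,
\[
 \PP(|M-\widehat M|\le\eta\rho_n)\le1/q+CVq\eta+C/V+\PP(v^*>V)+o(1).
\]
Let $n\to\infty$, then $\eta\downarrow0$, and then $q,V\to\infty$. This
proves \eqref{eq:lower}.

For the upper bound, $\widehat M=0$ suffices if $\delta>0$. The case
$\delta=0$ is part of Theorem~\ref{thm:critical}, proved below. Let
$\delta<0$ and $U=\sum_v(D_v-a^*)_+$. Since
$U=2m(n-1)-\sum_v(D_v\wedge a^*)$, Lemma~\ref{lem:variance} and (Q1) give
\[
 \Var U\le Ck(a^*)^2+C\sum_{v>k}(n/v)^{2\alpha}\le C\rho_n^2 .
\]
With probability tending to one, $U=M-ja^*+\sum_{i\le k}(Y_i-a^*)_+$. We
may thus take $\widehat M=\E U+ja^*-\sum_{i\le k}(Y_i-a^*)_+$.

If $\liminf k/n>r/(r+p)$, the count estimate preceding
\eqref{eq:threshold} gives $\PP(Y_k=m)\to1$. On that event,
$M=2m(n-1)-\sum_{i\le k}Y_i-m(n-j-k)$.
\end{proof}

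\subsection{A central limit theorem across scales}\label{sec:entropy}
In Sections~\ref{sec:entropy}--\ref{sec:conditional} we take $\delta=0$,
so $r=m$ and $s_v=2m(v-1)$. Put
\[
 y_v=D_v\sqrt{v/n},\qquad \epsilon_v=v^{-1/2}+(v/n)^{1/4},
\]
and note that $\sum_{v\le n}\epsilon_v/v\le C$. For $2\le v\le n/2$,
Lemma~\ref{lem:cuts} gives $\bar N_v=2m\sqrt{nv}\{1+O(\epsilon_v)\}$ and
$\|\widetilde N_v\|_2\le C\sqrt n$. By (Q1), each moment of $y_v$ and of
$\xi_v\sqrt{v/n}$ is uniformly bounded.

Represent $B_v=G/(G+G_0)$, where $G$ and $G_0$ are independent Gamma
variables of shapes $m$ and $b_v$, independent of $\cG_v$. Then $B_v$ is
independent of $G+G_0$, and
\begin{equation}\label{eq:gamma}
 \E|y_v-G|\le\sqrt{v/n}\,\{m+(\bar N_v\E B_v)^{1/2}\}
 +\E B_v\,\E\big|N_v\sqrt{v/n}-G-G_0\big|\le C\epsilon_v .
\end{equation}
Define
\[
 \cL(\phi)=\sum_{v\le\ell}\frac{\phi(y_v)-\E\phi(y_v)}{\sqrt v},\qquad
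 \cN=\frac1{\sqrt n}\sum_{v=3}^\ell\frac{\widetilde N_v}v .
\]
For $\phi$ continuous on $[0,\infty)$ with polynomial growth,
Lemma~\ref{lem:variance} and \eqref{eq:gamma} give
\begin{equation}\label{eq:Lbound}
 \limsup_n\E\cL(\phi)^2/\log k\le C\,\E\phi(G)^2,
\end{equation}
with $C$ independent of $\phi$. For affine $\phi$, $\cL(\phi)$ is a
multiple of $\widetilde N_\ell/\sqrt n$ and is $O_{L^2}(1)$. Summing
\eqref{eq:recursion} gives
\begin{equation}\label{eq:N}
 \cN=-\frac2{\sqrt n}\sum_{v=3}^\ell\xi_v+O_{L^2}(1),\qquad\text{so}\quad
 \|\cN\|_2\le C\sqrt{\log k}.
\end{equation}

\begin{proposition}\label{prop:clt}
For deterministic $a\asymp\sqrt{n/k}$, let $T=\sum_vD_v\log_+(D_v/a)$ and
$W=2(T-\E T)/\sqrt{n\log k}$. With $\phi_*(y)=y\{\log y-\psi(m+1)-2\}$,
\begin{equation}\label{eq:expansion}
 W\sqrt{\log k}=2\cL(\phi_*)+\cN+O_{L^2}(1).
\end{equation}
Moreover, $W$ is bounded in $L^2$ and $W\Rightarrow N(0,\sigma_m^2)$.
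\end{proposition}

\begin{proof}
The difference $T-\sum_{v\le\ell}D_v\log(D_v/a)$ is a sum of functions of
single degrees, bounded by $a$ for $v\le\ell$ and by $D_v^2/a$ for
$v>\ell$. Its variance is $O(n)$ by Lemma~\ref{lem:variance} and (Q1).
Summation by parts gives, with a bounded deterministic $c_n$,
\[
 \sum_{v\le\ell}D_v\log\frac{D_v}a
 =\sqrt n\sum_{v\le\ell}\frac{\phi_*(y_v)}{\sqrt v}
 +\frac12\sum_{v<\ell}\log\Big(1+\frac1v\Big)\sum_{u\le v}D_u
 +c_n\sum_{v\le\ell}D_v .
\]
Since $\sum_{u\le v}D_u=N_v+2m(v-1)$ for $v\ge2$, this proves
\eqref{eq:expansion}. The $L^2$ bound follows from \eqref{eq:Lbound} and
\eqref{eq:N}.

We next show that the predictable part of \eqref{eq:expansion} is
negligible. For $N\ge1$, let $D=m+\Bin(N,B_v)$ and
\[
 g_v(N)=\sqrt{n/v}\;\E\phi_*(D\sqrt{v/n})+N/(2v).
\]
One more trial increases $D$ with probability $B_v$, so
\[
 g_v(N+1)-g_v(N)
 =\E\big[B_v\{\log(D\sqrt{v/n})-\psi(m+1)-1+O(1/D)\}\big]+\frac1{2v}.
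\]
Given $B_v$, put $\mu=NB_v$. The bounds $\E(1/D\mid B_v)\le1\wedge\mu^{-1}$
and $|\log x|\le|x-1|/\sqrt x$, with Cauchy--Schwarz, imply
$\E\{|\log(D/\mu)|+1/D\mid B_v\}\le C\mu^{-1/2}$. Also
$\E B_v=1/\{2(v-1)\}$ and
$\E(B_v\log B_v)=\{\psi(m+1)-\psi(s_v+1)\}\E B_v$. The constant terms
cancel, leaving
\[
 g_v(N+1)-g_v(N)=\frac1{2(v-1)}
 \Big\{\log\frac N{2m\sqrt{nv}}+O\big(v^{-1}+\sqrt{v/N}\big)\Big\}.
\]
Sum this between $N^0=\lceil\bar N_v\rceil$ and $N_v$ to obtain
\[
 \E|g_v(N_v)-g_v(N^0)|
 \le\frac Cv\,\E\Big\{\frac{(N_v-N^0)^2}{N^0}+\epsilon_v|N_v-N^0|\Big\}
 \le C\sqrt n\,\frac{\epsilon_v}v .
\]
These errors sum to $O(\sqrt n)$, and therefore
\[
 \cL(\phi_*)+\tfrac12\cN=\sum_{v=3}^\ell
 \frac{\phi_*(y_v)-\E\{\phi_*(y_v)\mid\cG_v\}}{\sqrt v}+O_{L^1}(1).
\]
The summands are martingale differences with fourth moments $O(v^{-2})$.
By \eqref{eq:gamma}, $\Var\{\phi_*(y_v)\mid\cG_v\}\to\Var\phi_*(G)$ in
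$L^1$ as $\epsilon_v\to0$. The predictable variance divided by $\log k$
thus has the same constant limit, and the martingale central limit theorem
(Hall and Heyde, 1980, Section~3.2) gives
$W\Rightarrow N(0,4\Var\phi_*(G))$.

Finally, put $\Lambda=\log G-\psi(m+1)$. Differentiating
$\E G^z=\Gamma(m+z)/\Gamma(m)$ gives $\E(G\Lambda)=0$, $\E(G^2\Lambda)=m$
and $\E(G^2\Lambda^2)=m(m+1)\psi'(m+1)$. Hence
$\Var(G\Lambda-2G)=m(m+1)\psi'(m+1)-4m+4m=\sigma_m^2/4$.
\end{proof}

\subsection{The score and its conditional mean}
The variable $\cS=-\cN/(4m\sqrt{\log k})$ is centered and bounded in
$L^2$. It acts as a score for a shift of $M$.

\begin{lemma}\label{lem:score}
Let $0<\tau<1$ and let $t\sim\tau\sqrt{n/\log k}$ be a multiple of $h$.
For all functions $0\le F_n\le1$,
\[
 \limsup_n\big|\E F_n(Y,M)-\E\{(1+\tau\cS)F_n(Y,M+t)\}\big|\le C\tau^2,
\]
where $C$ does not depend on $\tau$.
\end{lemma}

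\begin{proof}
We use Lemma~\ref{lem:shift} at the label $\ell$, for which
$\Delta_\ell=O(t/\sqrt n+h/t+1/\ell)\to0$. To bound $L_\ell$, put
$V=\lceil\sqrt{\log k}\,\rceil$ and work on $\cA_V\cap\{v^*\le V\}$, whose
probability tends to one. There $\log L_V\ge-o(1)$ by \eqref{eq:LV}, and
\eqref{eq:kernel} gives
\[
 L_\ell=L_V\prod_{v=V+1}^\ell\prod_{i=0}^{t-1}(1+q_{v,i}),\qquad
 q_{v,i}=\frac{s_v\xi_v-X_v-m(i+1)}{(N_v+i+1-X_v)(N_v+i+s_v)} ,
\]
where $1+q_{v,i}=P_v(X_v\mid N_v+i+1)/P_v(X_v\mid N_v+i)$. Both factors in
the denominator have order $\sqrt{nv}$, because $N_v-X_v=N_{v-1}-m$. Also
$1+q_{v,i}\ge(N_v-X_v)/(N_v+t+s_v)\ge c$. It follows that
$\log(1+q_{v,i})\ge q_{v,i}-Cq_{v,i}^2$ and
\[
 \Big|q_{v,i}-\frac{s_v\xi_v}{N_v(N_v+s_v)}\Big|
 \le C\,\frac{X_v+t}{nv}\big(1+|\xi_v|\sqrt{v/n}\big).
\]
On our event, the expected sum of the right sides is at most
$C(t/\sqrt n+t^2n^{-1}\log k)\le C\tau^2+o(1)$. The expected sum of the
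$q_{v,i}^2$ is $O(tn^{-1}\log k)=o(1)$.

The main terms sum to $t(2mn)^{-1}\sum_{V<v\le\ell}\vartheta_v\xi_v$, where
\[
 \vartheta_v=\frac{2mn\,s_v}{N_v(N_v+s_v)}\one\{N_v\ge\bar N_v/2\}.
\]
This factor is bounded and $\cG_v$-measurable, and it tends to one in
probability as $\epsilon_v\to0$. Orthogonality of martingale differences,
$\log V=o(\log k)$ and \eqref{eq:N} show that the sum differs from
$\tau\cS$ by $o(1)$ in $L^2$. Using $L_\ell\ge1+\log L_\ell$ on our event
and $L_\ell\ge0$ elsewhere, we obtain
\[
 \E F_n(Y,M)\ge\E\{(1+\tau\cS)F_n(Y,M+t)\}-C\tau^2-o(1).
\]
The same inequality for $1-F_n$ gives the reverse bound, since $\E\cS=0$.
\end{proof}

The score depends on the birth order. We now average it over that order.
Let $\cH=\sigma(D_{(1)},\dots,D_{(n)})$.

\begin{lemma}\label{lem:swap}
For each $\eta>0$ there is a real constant $c_\eta$ such that
$\limsup_n\E\big|W+c_\eta\E(\cS\mid\cH)\big|\le\eta$.
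\end{lemma}

\begin{proof}
We construct statistics with conditional mean zero given $\cH$, linearize
them, and show that they approximate $W$ up to a multiple of $\cS$.

\emph{Exchanging two degrees.}
Fix $A\in C_c^\infty((1,2)\times(0,\infty)^2)$, extended by zero. Let
$\ell'=\lfloor c_2\ell\rfloor$ with a small fixed $c_2\le1/8$. For
$3\le u\le\ell'$ and $u<v<4u$, put $\lambda=\sqrt{v/u}$. Exchanging $D_u$
and $D_v$ replaces $(y_u,y_v)$ by $(y_v/\lambda,\lambda y_u)$ and adds
$D_v-D_u$ to $N_w$ for $u\le w<v$. It preserves the ordered degrees and
the event $\mathcal C_u=\{N_{u-1}\ge\bar N_{u-1}/2\}$. On this event,
$N_w\ge N_{u-1}-3mu\ge c\sqrt{nu}$ both before and after the exchange. By
\eqref{eq:joint} with $V=n$, the exchange multiplies the probability of
the degree sequence by
\[
 L_{uv}=\prod_{w=u}^{v-1}\prod_{i=0}^{m-1}
 \Big(1+\frac{D_v-D_u}{N_w-i}\Big)>0 .
\]
Changing variables by this involution in each term shows that
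$\E(Z\mid\cH)=0$, where
\[
 Z=\sum_{u=3}^{\ell'}\frac{\one_{\mathcal C_u}}{u^{3/2}}\sum_{u<v<4u}
 \{A(\lambda,y_u,y_v)-A(\lambda,y_v/\lambda,\lambda y_u)L_{uv}\}.
\]

\emph{Expanding the likelihood ratio.}
Put $z=y_v/\lambda-y_u=(D_v-D_u)\sqrt{u/n}$ and
\[
 \kappa_{uv}=m\sqrt{\frac nu}\sum_{w=u}^{v-1}\frac1{\bar N_w}
 =\lambda-1+O(\epsilon_u),\qquad
 U_{uv}=m\sqrt{\frac nu}\sum_{w=u}^{v-1}\frac{\widetilde N_w}{\bar N_w^2}.
\]
Only bounded $y_u,y_v$ contribute to $Z$. For these values, on
$\mathcal C_u$, the quantity
$\log L_{uv}=zm\sqrt{n/u}\sum_wN_w^{-1}+O(1/u)$ is bounded. Expanding
$1/N_w$ and the exponential gives
\[
 L_{uv}=e^{\kappa_{uv}z}(1-zU_{uv})
 +O\Big(\frac1u+\frac1u\sum_{w=u}^{v-1}\frac{\widetilde N_w^2}{\bar N_w^2}\Big).
\]
The error has mean $O(1/u)$. After this substitution, dropping
$\one_{\mathcal C_u}$ also costs $O(1/u)$ in $L^1$, because
$\PP(\mathcal C_u^c)+\E U_{uv}^2\le C/u$. The total error in $Z$ is at most
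$C\sum_uu^{-3/2}$. Define
\begin{align*}
 K_{uv}(y,y')&=A(\lambda,y,y')
 -A(\lambda,y'/\lambda,\lambda y)e^{\kappa_{uv}(y'/\lambda-y)},\\
 K'_{uv}(y,y')&=(y'/\lambda-y)
 A(\lambda,y'/\lambda,\lambda y)e^{\kappa_{uv}(y'/\lambda-y)} .
\end{align*}
With sums over the same pairs as before, $Z=Z_1+Z_2+O_{L^1}(1)$, where
\[
 Z_1=\sum_{u,v}\frac{K_{uv}(y_u,y_v)}{u^{3/2}},\qquad
 Z_2=\sum_w\frac{m\sqrt n\,\widetilde N_w}{\bar N_w^2}\,J_w,\qquad
 J_w=\sum_{u\le w<v}\frac{K'_{uv}(y_u,y_v)}{u^2}.
\]

\emph{Linearizing the double sums.}
We use the projection of Hoeffding (1948), with Fourier inversion in place
of independence. For labels in $[q,16q]$, up to $\ell$, set
\[
 \mathbf z_v=\Big(\frac vq,\ m\sqrt{\frac nq}\sum_{q\le w<v}\frac1{\bar N_w},\ y_v\Big).
\]
The first two coordinates are deterministic and lie in a fixed compact
set. Hence $(q/u)^{3/2}K_{uv}(y_u,y_v)$ and $(q/u)^2K'_{uv}(y_u,y_v)$ each
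have the form $\Psi(\mathbf z_u,\mathbf z_v)$, with
$\Psi\in C_c^\infty(\R^6)$ independent of $q$ and $n$. For sets $I,I'$ of
such labels, and an integrable $\widehat\Psi$,
\[
 \sum_{u\in I,\,v\in I'}\Psi(\mathbf z_u,\mathbf z_v)
 =\iint\widehat\Psi(\theta,\theta')E_I(\theta)E_{I'}(\theta')\dd\theta\dd\theta',
 \qquad E_I(\theta)=\sum_{u\in I}e^{\ii\theta\cdot\mathbf z_u}.
\]
Lemma~\ref{lem:variance} gives $\Var E_I(\theta)\le Cq$, and
$|E_I(\theta)|\le Cq$. Uniformly in the frequencies,
\begin{equation}\label{eq:fourier}
 \|(E_I-\E E_I)(E_{I'}-\E E_{I'})\|_1\le Cq,\qquad
 \|E_IE_{I'}-\E E_I\,\E E_{I'}\|_2\le Cq^{3/2}.
\end{equation}

Apply the first bound to each dyadic range $q\le u<2q$ in $Z_1$. The
errors are $O(q^{-1/2})$ and are summable. Up to a deterministic term,
$Z_1=\sum_{v\le\ell}v^{-1/2}\phi_v(y_v)+O_{L^1}(1)$, where
\[
 \phi_v(y)=v^{-1}\sum_{v'}\E K_{vv'}(y,y_{v'})
 +\sqrt v\sum_uu^{-3/2}\E K_{uv}(y_u,y).
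\]
These functions are uniformly bounded. Let $K_\lambda$ denote $K_{uv}$
with $\kappa_{uv}$ replaced by $\lambda-1$. By \eqref{eq:gamma} and Riemann
summation, $\|\phi_v-\phi_A\|_\infty\le C\epsilon_v$ for
$12\le v\le\ell'$, where
\[
 \phi_A(y)=2\int_1^2\{\lambda\,\E K_\lambda(y,G)+\E K_\lambda(G,y)\}\dd\lambda
\]
is continuous with compact support. By Lemma~\ref{lem:variance}, $Z_1$
equals $\cL(\phi_A)+O_{L^1}(1)$ up to a deterministic term.

For $J_w$, use the second bound in \eqref{eq:fourier} with $q=w/4$, and
then \eqref{eq:gamma} and Riemann summation. This gives a constant $J$
with $\|J_w-J\|_2\le C\epsilon_w$ for $12\le w\le\ell'$. All $J_w$ are
uniformly bounded and vanish for $w>\ell$. Moreover,
$m\sqrt n/\bar N_w^2=\{1+O(\epsilon_w)\}/(4mw\sqrt n)$. Cauchy--Schwarz
and $\sum_w\epsilon_w/w\le C$ now give $Z_2=J\cN/(4m)+O_{L^1}(1)$. Since
$\E Z=0$, the deterministic term is bounded, and
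\begin{equation}\label{eq:Z}
 Z=\cL(\phi_A)+J\cN/(4m)+O_{L^1}(1).
\end{equation}

\emph{Density.}
Suppose that $\E f(G)^2<\infty$ and $\E\{f(G)\phi_A(G)\}=0$ for every $A$.
Let $G'$ be an independent copy of $G$. The involution
$(y,y')\mapsto(y'/\lambda,\lambda y)$ preserves Lebesgue measure and
multiplies the density of $(G,G')$ by $e^{(\lambda-1)(y'/\lambda-y)}$. The
orthogonality relation therefore reads
\[
 \int_1^2\E\big[A(\lambda,G,G')
 \{\lambda f(G)+f(G')-\lambda f(G'/\lambda)-f(\lambda G)\}\big]\dd\lambda=0 .
\]
As $A$ is arbitrary, $f(\lambda y)-\lambda f(y)$ is almost everywhere
constant in $y$, for almost every $\lambda\in(1,2)$. The distributional
derivative of $f$ is invariant under these dilations, hence under all
dilations, and so it is constant. Thus $f$ is affine. It follows that the
linear space of functions $\phi_A$, together with the affine functions,
spans a dense subspace of $L^2$ of the law of $G$.

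Choose $A$ and an affine function whose sum with $\phi_A$ is sufficiently
close to $\phi_*$ in this space. Equations \eqref{eq:Lbound},
\eqref{eq:expansion} and \eqref{eq:Z} give a constant $c_\eta$ with
\[
 \limsup_n\E\big|W+c_\eta\cS-2Z/\sqrt{\log k}\big|\le\eta .
\]
Take conditional expectations given $\cH$, noting that $W$ is
$\cH$-measurable.
\end{proof}

\subsection{The conditional limit}\label{sec:conditional}
\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Take $a=a^*$ in Proposition~\ref{prop:clt} and set
\begin{equation}\label{eq:Mstar}
 M^*=\frac2{\log k}\Big\{\E T-\sum_{i\le k}Y_i\log_+(Y_i/a^*)\Big\}.
\end{equation}
By Lemma~\ref{lem:cuts}, the $j$ largest degrees contribute
$\frac12M\log k+O_p(\sqrt n)$ to $T$. With \eqref{eq:threshold}, this shows
that $W^*=(M-M^*)/\sqrt{n/\log k}$ equals $W+o_p(1)$.

Let $g_n$ be complex functions with $|g_n|\le1$, and put
$\chi_n(\theta)=\E\{g_n(Y)e^{\ii\theta W}\}$. By linearity,
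Lemma~\ref{lem:score} applies to $F_n(Y,M)=g_n(Y)e^{\ii\theta W^*}$, for
which $F_n(Y,M+t)=\{e^{\ii\theta\tau}+o(1)\}F_n(Y,M)$. Divide its bound by
$\tau$ and let $\tau\downarrow0$. This gives
\[
 \E\{\cS\,g_n(Y)e^{\ii\theta W}\}+\ii\theta\chi_n(\theta)\to0 .
\]
The variable $g_n(Y)e^{\ii\theta W}$ is $\cH$-measurable, so
Lemma~\ref{lem:swap} yields
\[
 \limsup_n|\chi_n'(\theta)+c_\eta\theta\chi_n(\theta)|\le\eta .
\]
Taking $g_n=1$ and $\theta=1$ and using Proposition~\ref{prop:clt} shows
that $c_\eta\to\sigma_m^2$ as $\eta\downarrow0$. For general $g_n$ we
conclude that $\chi_n'(\theta)+\sigma_m^2\theta\chi_n(\theta)\to0$, an
asymptotic form of the normal identity of Stein (1972). The convergence is
bounded on compact sets, and integration gives
\[
 \chi_n(\theta)-e^{-\sigma_m^2\theta^2/2}\,\E g_n(Y)\to0 .
\]
Since the sequence $g_n$ is arbitrary,
$\E(e^{\ii\theta W^*}\mid Y)\to e^{-\sigma_m^2\theta^2/2}$ in $L^1$ for
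each $\theta$. Every subsequence thus has a further subsequence along
which, almost surely, this convergence holds for almost every $\theta$.
Along it the conditional laws converge weakly to $N(0,\sigma_m^2)$, and
their distribution functions converge uniformly. This proves the first
assertion. The second follows because, among intervals of a given length,
the centered one has the largest normal probability.
\end{proof}

\subsection{The estimators based on the Hill statistic}
\begin{proof}[Proof of Theorem~\ref{thm:hill}]
Use (Q3) and (Q4) with $K=k+j$, so that $a=\beta(n/K)^\alpha$,
$Y_{k+1}=D_{(K+1)}$ and $\sqrt K/a\to0$. Removing the $j$ largest degrees
changes the Hill estimator by $O_p(k^{-1}\log k)$, by Lemma~\ref{lem:cuts}.
Hence
\begin{equation}\label{eq:hill-linear}
 \sqrt K(Y_{k+1}/a-1)=\alpha S_n(\one_{(1,\infty)})+o_p(1),\qquad
 \sqrt K(\widehat\alpha-\alpha)=S_n(f_{\rm H})+o_p(1),
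\end{equation}
and both sequences are tight. The degree sum is $2m(n-1)$, so (Q2) implies
$\sum_dd\pi_d=2m$ and $\sum_dde_d=-2m$. We also use
$\sum_{d>x}\pi_d=\beta^px^{-p}\{1+O(1/x)\}$.

Let $\delta<0$. The convex function $x\mapsto Kx+\sum_v(D_v-x)_+$ has
minimum $\sum_{i\le K}D_{(i)}$, attained at $Y_{k+1}$. Its value at $a$
exceeds this minimum by at most
$|Y_{k+1}-a|\,|\#\{v:D_v>a\}-K|=O_p(a)$. Since
$\sum_d(d-a)_+e_d=-2m-\sum_d(d\wedge a)e_d=O(a)$, we have
$\E\sum_v(D_v-a)_+=Ka/(p-1)+O(K+a)$. Using the degree sum once more,
\[
 M+\sum_{i\le k}Y_i=\frac{Ka}{1-\alpha}-a\sqrt K\{S_n(x\wedge1)+o_p(1)\}.
\]
Together with \eqref{eq:hill-linear}, this gives
$\widehat M_1-M=a\sqrt K\{S_n(f_*)+o_p(1)\}$, where
\begin{equation}\label{eq:fstar}
 f_*(x)=x\one\{x\le1\}+\frac{1-2\alpha+\log x}{(1-\alpha)^2}\one\{x>1\}.
\end{equation}
If $f$ is Lipschitz with compact support in $(0,\infty)$, then
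$g=(f_*-f)^2\le C_f(x^2\wedge x)$. Lemma~\ref{lem:variance} and (Q2) give
\[
 \E S_n(f_*-f)^2\le\frac Ca\sum_d(d/a)^{-p-1}g(d/a)+\frac{C_fn^\alpha}{Ka}.
\]
The last term vanishes. Because $1<p<2$, the Riemann sum is dominated by
that of a decreasing integrable function, and the upper limit is at most
$C\int g\dd\nu$, with $C$ independent of $f$. Let $f\to f_*$ in
$L^2(\nu)$. Then (Q3) and Lemma~\ref{lem:mellin} give
$S_n(f_*)\Rightarrow N(0,\Sigma_{m,\delta})$.

Let $\delta=0$ and define $T$ and $W$ with the present $a$. Here
$\sqrt Ka=\beta\sqrt n$ and $K=o(\sqrt n)$. The stationary part of $\E T$
is $n\sum_d\pi_dd\log_+(d/a)=2Ka+O(K)$. The other part is
\[
 \sum_de_dd\log_+\frac da
 =-2m\log\frac{\sqrt n}a+\sum_de_dd\log\frac{d\vee a}{\sqrt n}=O(\sqrt n),
\]
by (Q2) and the bound
$d|\log\{(d\vee a)/\sqrt n\}|\le C\sqrt n\{1+(d/\sqrt n)^{3/2}\}$. Thus
\eqref{eq:hill-linear} shows that
$\widehat\alpha kY_{k+1}/(1-\widehat\alpha)^2=\E T+O_p(\sqrt n)$.

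By (Q1), $\sum_vD_v\one\{D_v>a/2\}=O_p(Ka)$. Replacing $a$ by $Y_{k+1}$
therefore changes $T$ by $O_p(\sqrt n)$, and
\[
 \sum_{i\le k}Y_i\log(Y_i/Y_{k+1})=T-\tfrac12M\log k+O_p(\sqrt n).
\]
Since $2\widehat\alpha=1+O_p(k^{-1/2})$, we obtain
$\widehat M_2-M=-W\sqrt{n/\log k}+O_p(\sqrt n/\log k)$.
Proposition~\ref{prop:clt} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}
For $\delta<0$, recovery has a simple explanation. The total degree is
fixed, and the unobserved small degrees fluctuate by less than the size of
a hub. At $\delta=0$ this argument fails, because the fluctuation at a
single threshold has the same order $\sqrt n$ as a hub. The statistic $T$
averages over thresholds on about $\log k$ scales, which produces the
factor $1/\sqrt{\log k}$. For $\delta>0$, the series
$\sum_vv^{2\alpha-2}$ converges, and a transfer of order $n^\alpha$ has
bounded cost in Lemma~\ref{lem:shift}.

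The theorems concern a fixed number of missing degrees and only their sum.
They do not cover the window $k/n\to r/(r+p)$. For $\delta<0$ we have
proved optimality of the order, and we do not claim that
$\Sigma_{m,\delta}$ is the smallest possible variance. At $\delta=0$ the
improvement is logarithmic, so the normal approximation may require very
large $k$. The proofs use the exact law \eqref{eq:joint}, which would have
to be recomputed for other attachment conventions.

\appendix
\section{Degree estimates}\label{sec:tools}
\subsection{Quoted results}
The following are proved in Wang (2026). Only Theorem~\ref{thm:hill} and
its consequence in Corollary~\ref{cor:rigid} use (Q3) and (Q4).

\smallskip\noindent
\textbf{(Q1)} (Lemmas A.2 and A.3.) For fixed $q\ge0$,
$\E D_v^q\le C(n/v)^{q\alpha}$ for $1\le v\le n$, and
\[
 R_q(v,n):=\prod_{t=v+1}^n\prod_{i=1}^m(1+q/W_{t,i})
 =(n/v)^{q\alpha}e^{O(1/v)},\qquad 2\le v\le n .
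\]

\noindent
\textbf{(Q2)} (Lemma 3.1.) For $d\ge m$, let
$\pi_d=p\beta^p\Gamma(d+\delta)/\Gamma(d+\delta+p+1)$, so that
$\sum_{i\ge d}\pi_i=\beta^p\Gamma(d+\delta)/\Gamma(d+\delta+p)$. The errors
$e_d=\E\#\{v:D_v=d\}-n\pi_d$ satisfy $\sum_dd^q|e_d|\le Cn^{q\alpha}$ for
fixed $0\le q<p$.

\smallskip\noindent
\textbf{(Q3)} (Proposition 3.7.) Let $K\to\infty$, $K/n\to0$,
$a=\beta(n/K)^\alpha$ and
$S_n(f)=K^{-1/2}\sum_v\{f(D_v/a)-\E f(D_v/a)\}$. Let $G_b$ be Gamma of
shape $b$ and scale one, and put $\nu(\dd x)=px^{-p-1}\dd x$,
\[
 \mu_f(s)=\E f(\beta^{-1}s^{-\alpha}G_r),\qquad
 \omega_f(s)=r\{\E f(\beta^{-1}s^{-\alpha}G_{r+1})-\mu_f(s)\}.
\]
For Lipschitz $f$ with compact support in $(0,\infty)$,
$S_n(f)\Rightarrow N(0,\cV(f))$, where
\[
 \cV(f)=\int f^2\dd\nu-\int_0^\infty\mu_f(s)^2\dd s
 -\frac1{mp^2}\int_0^\infty\Big(\frac1u\int_0^u\omega_f(s)\dd s\Big)^2\dd u .
\]

\noindent
\textbf{(Q4)} (Lemmas 3.2 and 3.8 and the proof of Theorem 2.1.) Suppose
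also that $\sqrt K/a\to0$, and let
$f_{\rm H}(x)=(\log x-\alpha)\one\{x>1\}$. Then
\begin{align*}
 \sqrt K(D_{(K+1)}/a-1)&=\alpha S_n(\one_{(1,\infty)})+o_p(1),\\
 \sqrt K\Big\{K^{-1}\sum_{i\le K}\log(D_{(i)}/D_{(K+1)})-\alpha\Big\}
 &=S_n(f_{\rm H})+o_p(1),
\end{align*}
and both sequences are tight.

\subsection{Variance and Hellinger bounds}
The first lemma is Lemma 3.3 of Wang (2026), with the test function
allowed to depend on the vertex. The argument is the same.

\begin{lemma}\label{lem:variance}
For all real or complex functions $f_1,\dots,f_n$,
$\Var\sum_vf_v(D_v)\le C\sum_v\Var f_v(D_v)$.
\end{lemma}

\begin{proof}
Each degree is a Markov chain in the filtration of the graph. At an edge
with endpoint $w$, the Doob martingale of $f_v(D_v)$ therefore has
increment $(\one\{w=v\}-q_v)z_v$, where $q_v$ is the attachment
probability and $z_v$ is predictable. The sum of these increments has
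conditional variance at most $\sum_vq_v|z_v|^2$. At step $t$ we have
$1-q_v\ge r(t-2)/W_{t,i}\ge c$, so this is at most
$C\sum_vq_v(1-q_v)|z_v|^2$. Take expectations and sum over edges.
\end{proof}

\begin{lemma}\label{lem:hellinger}
For $v\ge5$ and $1\le N\le N'$,
$H(P_v(\cdot\mid N),P_v(\cdot\mid N'))\le C(N'-N)/N$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to take $N'=N+1$. Put $b=b_v>3$ and
$y=N+1-x$. For $0\le x\le N+1$,
\[
 \frac{P_v(x\mid N)}{P_v(x\mid N+1)}-1=\frac{ry-(b-1)x}{(N+1)(b-1+y)} .
\]
When $x$ has law $\Bin(N+1,B_v)$,
\[
 \E\frac{x^2}{(b-1+y)^2}
 \le\E\frac{x(x-1)}{(y+1)(y+2)}+\frac1{b-1}\E\frac x{y+1}
 \le\E\frac{B_v^2}{(1-B_v)^2}+\frac1{b-1}\E\frac{B_v}{1-B_v}\le\frac C{b^2}.
\]
The $\chi^2$ divergence, which bounds $H^2$, is thus at most $C/N^2$.
\end{proof}

\section{The Mellin multiplier and variance values}\label{sec:mellin}
For $f\in L^2(\nu)$, let $\mathcal Mf(z)=\int_0^\infty f(x)x^{-z-1}\dd x$
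on the line $z=p/2+\ii\theta$, in the sense of Plancherel's theorem.

\begin{lemma}\label{lem:mellin}
The form $\cV$ extends continuously to $L^2(\nu)$, where
\begin{align}
 \cV(f)&=\int f^2\dd\nu-\Big(1+\frac1m\Big)\int_0^\infty\mu_f(s)^2\dd s
 \label{eq:V1}\\
 &=\frac p{2\pi}\int_\R|\mathcal Mf(z)|^2
 \Big\{1-\Big(1+\frac1m\Big)\frac{|\Gamma(r+z)|^2}{\Gamma(r)\Gamma(r+p)}\Big\}
 \dd\theta .\label{eq:V2}
\end{align}
If $\delta<0$, the function \eqref{eq:fstar} satisfies
$\cV(f_*)=\Sigma_{m,\delta}>0$.
\end{lemma}

\begin{proof}
Let $f$ be as in (Q3). A change of variables gives
\[
 \int_0^\infty\mu_f(s)s^{\alpha z-1}\dd s
 =p\beta^{-z}\,\E G_r^z\;\mathcal Mf(z).
\]
The corresponding transform of $\omega_f$ is $z$ times this one, because
$r(\E G_{r+1}^z-\E G_r^z)=z\E G_r^z$. Passing to $u^{-1}\int_0^u\omega_f$
divides the transform by $1-\alpha z$. On our line,
$\operatorname{Re}(\alpha z)=1/2$ and $|1-\alpha z|=\alpha|z|$.
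Plancherel's theorem now gives \eqref{eq:V1} and \eqref{eq:V2}. Both
expressions are continuous on $L^2(\nu)$, since
$\int\mu_f^2\dd s\le\int f^2\dd\nu$ by Jensen's inequality and the
multiplier is bounded.

Let $p<2$ and $f_0(x)=x\one\{x\le1\}$. Direct integration gives
\[
 \mathcal Mf_0(z)=\frac1{1-z},\qquad
 \mathcal Mf_*(z)=\frac{(1-\alpha z)^2}{(1-\alpha)^2z^2(1-z)},
\]
so $\cV(f_*)=(p-1)^{-4}\cV(f_0)$ by \eqref{eq:V2}. We have
$\int f_0^2\dd\nu=p/(2-p)$. With primes denoting independent variables,
\[
 \int_0^\infty\mu_{f_0}(s)^2\dd s
 =\frac p{2-p}\,\frac{\E\{G_rG_r'(G_r\vee G_r')^{p-2}\}}{\E G_r^p}
 =\frac p{2-p}\,\frac{2m}{m+1}\,\PP(G'_{r+1}<G_{r+p-1}),
\]
where we used $\E G_r^{p-1}\,\E G_r/\E G_r^p=m/(m+1)$. The last
probability is $I_{1/2}(r+1,r+p-1)$, which is less than $1/2$ because
$p<2$. Substitution in \eqref{eq:V1} completes the proof.
\end{proof}

The multiplier in \eqref{eq:V2} vanishes only when $\delta=0$ and
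$\theta=0$. Indeed,
\[
 |\E G_r^z|^2\le(\E G_r^{p/2})^2\le\E G_r^{p-1}\,\E G_r=\frac m{m+1}\E G_r^p,
\]
with equality throughout exactly when $\theta=0$ and $p=2$. Some values of
the limiting variances are
\[
 \sigma_1^2=\tfrac43\pi^2-8,\qquad \sigma_2^2=4\pi^2-30,\qquad
 \Sigma_{2,-1}=42\sqrt2-48 .
\]

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barab\'asi, A.-L. and Albert, R. (1999). Emergence of scaling in random
networks. \emph{Science} 286, 509--512.

Berger, N., Borgs, C., Chayes, J.~T. and Saberi, A. (2014). Asymptotic
behavior and distributional limits of preferential attachment graphs.
\emph{Ann. Probab.} 42, 1--40.

Bufetov, A.~I., Dabrowski, Y. and Qiu, Y. (2018). Linear rigidity of
stationary stochastic processes. \emph{Ergodic Theory Dynam. Systems} 38.
arXiv:1507.00670.

Ghosh, S. and Peres, Y. (2017). Rigidity and tolerance in point processes:
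Gaussian zeros and Ginibre eigenvalues. \emph{Duke Math. J.} 166,
1789--1858.

Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press.

Hill, B.~M. (1975). A simple general approach to inference about the tail
of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Lachi\`eze-Rey, R. (2024). Rigidity of random stationary measures and
applications to point processes. arXiv:2409.18519.

M\'ori, T.~F. (2005). The maximum degree of the Barab\'asi--Albert random
tree. \emph{Combin. Probab. Comput.} 14, 339--348.

Pek\"oz, E., R\"ollin, A. and Ross, N. (2017). Joint degree distributions
of preferential attachment random graphs. \emph{Adv. in Appl. Probab.} 49,
368--387.

Peres, Y. and Sly, A. (2014). Rigidity and tolerance for perturbed
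lattices. arXiv:1409.4490.

S\'enizergues, D. (2021). Geometry of weighted recursive and affine
preferential attachment trees. \emph{Electron. J. Probab.} 26.
arXiv:1904.07115.

Stein, C. (1972). A bound for the error in the normal approximation to the
distribution of a sum of dependent random variables. \emph{Proc. Sixth
Berkeley Symp. Math. Statist. Probab.} 2, 583--602.

Wang, T. (2026). Asymptotic normality of the Hill estimator in linear
preferential attachment. arXiv preprint, October 2026.

Wang, T. and Resnick, S.~I. (2019). Consistency of Hill estimators in a
linear preferential attachment model. \emph{Extremes} 22, 1--28.

Zou, J., Davis, R.~A. and Samorodnitsky, G. (2020). Extreme value analysis
without the largest values: what can be done? \emph{Probab. Engrg. Inform.
Sci.} 34. arXiv:1712.07381.

\endgroup
\end{document}
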